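\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the optimality conditions for non-concave expected utility with uncertain time horizon\footnote{\emph{Keywords and phrases.} non-concave utility, uncertain time horizon, first-order condition.\newline \emph{AMS Classification.} 91G10, 93E20.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor with a continuous, non-decreasing, possibly non-concave utility function, who trades in a complete Brownian market until an independent random time with finitely many values. Dehm, Nguyen and Stadje showed that, at an optimum, the weighted sum of the deflated marginal utilities is constant on the event where the wealth at each possible exit date is a point of differentiability of the utility. We give a short proof of this theorem. It makes one transfer of wealth between two events and computes the gain exactly, so that no limit is taken under an expectation. Of the original integrability and martingale hypotheses, only the finiteness of the optimal value remains. We also derive the accompanying sufficient condition from a summation by parts.
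\end{abstract}

\section{Introduction}

A basic principle of portfolio choice is that, at an optimum, an extra unit of money must be worth the same in every state of the world. In the problem of Merton \cite{Merton}, with concave utility $U$ and a fixed horizon $T$, this means that the marginal utility of terminal wealth is proportional to the state price density $\xi_T$. In this note we look at the same principle when $U$ need not be concave and the investor leaves the market at one of the dates $T_1,\dots,T_n$, with probabilities $p_1,\dots,p_n$.

We first recall the closest literature. For concave utility and an uncertain horizon, Blanchet-Scalliet et al.\ \cite{Blanchet} give optimality conditions in a complete market, and Bouchard and Pham \cite{BouchardPham} develop a duality theory in incomplete markets. For a fixed horizon and smooth strictly concave utility, Jin et al.\ \cite[Theorem 1.1]{JXZ} state the Lagrange condition for any optimizer with finite value. Non-concave problems with a fixed horizon are usually solved by concavification, see Carpenter \cite{Carpenter}, Reichlin \cite{Reichlin} and, recently, Liu et al.\ \cite{LSS}.

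Dehm, Nguyen and Stadje \cite{DNS} combine non-concavity with an uncertain horizon.\footnote{All numbers and comparisons refer to the arXiv text of \cite{DNS}.} Their main theorem \cite[Theorem 3.2]{DNS} says that an optimal wealth process $P^*$ makes
\begin{equation}\label{eq:Z}
Z:=\sum_{i=1}^n p_i\,\xi_{T_i}^{-1}\,U'(P^*_{T_i})
\end{equation}
constant on the event where $U$ is differentiable at every $P^*_{T_i}$. The proof differentiates the expected utility along a segment of portfolios, extends the resulting variational inequality to a larger class of test variables by an approximation lemma, and then chooses a two-valued test variable. It is carried out under their Assumption 1, which asks for an integrable utility, a square integrable martingale $\xi P^*$, a decreasing majorant of $U'$ with an integrability property, and a moment bound on the strategy.

Our contribution is a proof in which the differentiation under the expectation, the variational inequality and the approximation lemma all disappear. We work with slopes of chords of $U$ in place of $U'$. The gain from a transfer of wealth between two events is then \emph{exactly} proportional to the difference of two conditional means of these slopes. If $Z$ is not constant, the events can be chosen so that this difference is positive. As a by-product, Assumption 1 is reduced to the finiteness of the optimal value. We also give a brief proof of the sufficient condition \cite[Theorem 3.1]{DNS}.

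The ingredients are classical. Moving mass between two sets is the exchange argument familiar from economics and from the du Bois-Reymond lemma, and the use of chord slopes is Carath\'eodory's formulation of the derivative. Conditioning in order to collect all dates at time $T$, and testing with a two-valued variable, both occur in \cite{DNS}. What we add is to make the exchange first, on events where the chord slopes are already separated by a constant.

Section \ref{sec:market} describes the market. Section \ref{sec:main} proves the two optimality conditions. Section \ref{sec:dependent} notes that the proofs also apply to a horizon which depends on the market, and Section \ref{sec:conclusion} concludes. A standard fact on one-sided derivatives is proved in the Appendix.

\section{The market and the investor}\label{sec:market}

The model is that of \cite{DNS}. Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, and let $\cF=(\cF_t)$ be its augmented filtration.

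\subsection{The financial market}

There are a bond with interest rate $r\ge0$ and $d$ stocks with drift vector $\mu$ and invertible volatility matrix $\sigma$. The coefficients $r,\mu,\sigma,\sigma^{-1}$ are deterministic and bounded. With $\theta:=\sigma^{-1}(\mu-r\one)$, the state price density is the positive continuous process given by
\[
d\xi_t=-\xi_t\,(r_t\,dt+\theta_t^\top dW_t),\qquad \xi_0=1 .
\]
We use the martingale representation theorem \cite[Chapter V, \S3]{RY}: every $\cF$-local martingale has a continuous version, which is a constant plus $\int H^\top dW$ for a predictable $H$ with $\int_0^T|H_t|^2dt<\infty$ a.s.

\subsection{Utility function}

The utility $U:[0,\infty)\to\R$ is continuous and non-decreasing, with finite left and right derivatives $U'_-(z)$ and $U'_+(z)$ at every $z>0$. The growth condition of \cite{DNS} will not be needed. Let
\[
K:=\{0\}\cup\{z>0:\ U'_-(z)\ne U'_+(z)\}
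\]
be the set where $U$ is not differentiable; as in \cite{DNS}, it includes $0$. This set is countable by Lemma \ref{lem:countable}. We put $U':=0$ on $K$. (In \cite{DNS} the right derivative is used there, but the values on $K$ do not enter the results.)

\subsection{Admissible strategies}

Fix an initial capital $x>0$. A strategy is an $\cF$-progressive process $\pi$ with $\int_0^T|\pi_t|^2dt<\infty$ a.s., which records the amounts held in the stocks. Its wealth solves
\begin{equation}\label{eq:wealth}
dP_t=r_tP_t\,dt+\pi_t^\top\sigma_t\,(\theta_t\,dt+dW_t),\qquad P_0=x .
\end{equation}
The strategy is admissible if $P\ge0$, and $\cP(x)$ denotes the set of admissible wealth processes. The next lemma is the usual expression of completeness.

\begin{lemma}\label{lem:complete}
A continuous adapted process $P\ge0$ with $P_0=x$ belongs to $\cP(x)$ if and only if $\xi P$ is a local martingale.
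\end{lemma}

\begin{proof}
By It\^o's formula, \eqref{eq:wealth} is equivalent to $d(\xi P)=\xi(\sigma^\top\pi-P\theta)^\top dW$. This gives one direction. Conversely, if $\xi P=x+\int H^\top dW$, take $\pi:=(\sigma^\top)^{-1}(H/\xi+P\theta)$.
\end{proof}

Recall that a local martingale which is bounded below is a supermartingale. This applies to $\xi P$ for every $P\in\cP(x)$.

\section{Optimality conditions with a random time horizon}\label{sec:main}

Let $0=T_0<T_1<\dots<T_n=T$, and let $\tau$ be a random time, independent of $\cF$, such that $\tau\wedge T$ takes values in $\{T_1,\dots,T_n\}$. With $p_i:=\PP(\tau\wedge T=T_i)$, the investor solves
\begin{equation}\label{eq:problem}
\sup_{P\in\cP(x)}J(P),\qquad J(P):=\EE\big[U(P_{\tau\wedge T})\big]=\EE\Big[\sum_{i=1}^n p_i\,U(P_{T_i})\Big].
\end{equation}
This is Problem (3.3) of \cite{DNS}. Since $U\ge U(0)$, the value $J(P)$ is well defined in $(-\infty,\infty]$.

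We begin with the sufficient condition. It contains \cite[Theorem 3.1]{DNS}, where $P^*_{T_i}$ is taken to be the smallest of the maximizers below.

\begin{theorem}\label{thm:sufficient}
Let $P^*\in\cP(x)$ be such that $\xi P^*$ is a martingale. Suppose that there are $\cF_{T_i}$-measurable random variables $\nu_{T_i}\ge0$ such that $\sum_{i=1}^np_i\nu_{T_i}$ is a constant $y$, and such that each $P^*_{T_i}$ maximizes $z\mapsto U(z)-\nu_{T_i}\xi_{T_i}z$ over $z\ge0$. Then $P^*$ solves \eqref{eq:problem}.
\end{theorem}

\begin{proof}
For $Y\in\cP(x)$, the process $L:=\xi(Y-P^*)$ is a supermartingale with $L_0=0$. The tail sum $R_k:=\sum_{i\ge k}p_i\nu_{T_i}=y-\sum_{i<k}p_i\nu_{T_i}$ lies in $[0,y]$ and is $\cF_{T_{k-1}}$-measurable. The maximizing property and summation by parts give
\[
\sum_{i=1}^np_i\big(U(Y_{T_i})-U(P^*_{T_i})\big)\le\sum_{i=1}^np_i\nu_{T_i}L_{T_i}=\sum_{k=1}^nR_k\,(L_{T_k}-L_{T_{k-1}}).
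\]
The right-hand side is integrable with non-positive mean. Hence $J(Y)\le J(P^*)$.
\end{proof}

We turn to the necessary condition. Given $P^*\in\cP(x)$, let $M$ be the set of those $z\in K$ with $\PP(P^*_{T_i}=z)>0$ for some $i$, and put
\[
A:=\{P^*_{T_i}\notin M\text{ for all }i\},\qquad D:=\{P^*_{T_i}\notin K\text{ for all }i\}.
\]
The event $A$ is the one used in \cite{DNS}. It differs from $D$ by a null set, because $K$ is countable. Assumption 1 of \cite{DNS} includes $\EE[\max_i|U(P^*_{T_i})|]<\infty$, so the following statement contains \cite[Theorem 3.2]{DNS}.

\begin{theorem}\label{thm:necessary}
Let $P^*$ solve \eqref{eq:problem}, with $J(P^*)<\infty$, and define $\nu_{T_i}:=\xi_{T_i}^{-1}U'(P^*_{T_i})$. Then $Z=\sum_{i=1}^np_i\nu_{T_i}$ is a.s.\ constant on $A$.
\end{theorem}

\begin{proof}
Set $U(z):=U(0)$ for $z<0$, which does not affect \eqref{eq:problem}. Consider the chord slopes
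\[
q_i(s):=\frac{U(P^*_{T_i}+s/\xi_{T_i})-U(P^*_{T_i})}{s}\quad(s\ne0),\qquad q_i(0):=\nu_{T_i},
\]
and put $Q(s_1,\dots,s_n):=\sum_ip_iq_i(s_i)$. Each $q_i$ is non-negative and $\cF_{T_i}\otimes\mathcal B(\R)$-measurable. On $D$, the function $Q$ is continuous, $Q(0)=Z$, and $P^*_T>0$.

Suppose that $Z$ is not a.s.\ constant on $D$. Then, for some $c\in\R$, both $D\cap\{Z>c\}$ and $D\cap\{Z<c\}$ have positive probability. As $\delta\downarrow0$, the $\cF_T$-measurable events
\[
B:=D\cap\Big\{\min_{[-\delta,\delta]^n}Q>c\Big\},\qquad
C:=D\cap\Big\{\max_{[-\delta,\delta]^n}Q<c\Big\}\cap\{\xi_TP^*_T\ge\delta\}
\]
increase to these two events. Fix $\delta>0$ such that $\varepsilon:=\delta\,\PP(B)\PP(C)>0$.

We now move wealth from $C$ to $B$. Let
\[
X_T:=\varepsilon\Big(\frac{\one_B}{\PP(B)}-\frac{\one_C}{\PP(C)}\Big),\qquad X_t:=\EE[X_T\mid\cF_t],\qquad Y:=P^*+X/\xi .
\]
Then $X_0=0$ and $|X|\le\delta$. The local martingale $\xi Y=\xi P^*+X$ is bounded below, hence a supermartingale. Its terminal value is non-negative by the definition of $C$, so $Y\ge0$. By Lemma \ref{lem:complete}, $Y\in\cP(x)$.

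The variable $\bar Q:=Q(X_{T_1},\dots,X_{T_n})$ satisfies $\bar Q>c$ on $B$ and $\bar Q<c$ on $C$. Since $p_iq_i(X_{T_i})$ is $\cF_{T_i}$-measurable, the tower property yields
\begin{equation}\label{eq:gain}
\begin{aligned}
J(Y)-J(P^*)&=\EE\Big[\sum_{i=1}^np_iq_i(X_{T_i})\,X_{T_i}\Big]=\EE\big[\bar Q\,X_T\big]\\
&=\varepsilon\big(\EE[\bar Q\mid B]-\EE[\bar Q\mid C]\big)>0 .
\end{aligned}
\end{equation}
Here the tower property is applied separately to the $B$-part and the $C$-part of $X_T$. This is legitimate because $q_i\ge0$, and the $C$-part has a finite contribution because $\bar Q<c$ on $C$. Inequality \eqref{eq:gain} contradicts the optimality of $P^*$. Thus $Z$ is a.s.\ constant on $D$, and hence on $A$.
\end{proof}

Note that $\bar Q$ need not be integrable on $B$: an infinite mean there only strengthens \eqref{eq:gain}. On $C$ it is bounded by construction. This is why no majorant of $U'$ is required. Note also that, as in \cite{DNS}, the two theorems are not converses of each other. The first asks for a global maximum in $z$, whereas the second gives a first-order condition on $A$.

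\section{A time horizon depending on the market}\label{sec:dependent}

Independence of $\tau$ was used only to write $J$ as a weighted sum, and the weights may be random.

\begin{corollary}
Let $\tau$ be any random time with $\tau\wedge T\in\{T_1,\dots,T_n\}$, for instance an $\cF$-stopping time, and let strategies still be $\cF$-progressive. Then Theorems \ref{thm:sufficient} and \ref{thm:necessary} hold with $p_i:=\PP(\tau\wedge T=T_i\mid\cF_{T_i})$.
\end{corollary}

\begin{proof}
Conditioning the term $\one_{\{\tau\wedge T=T_i\}}U(P_{T_i})$ on $\cF_{T_i}$ shows that the formula for $J$ in \eqref{eq:problem} remains valid. Both proofs use only that $p_i$ is $\cF_{T_i}$-measurable with values in $[0,1]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finitely many exit dates in a complete Brownian market, we obtained the necessary condition of Dehm, Nguyen and Stadje from the single identity \eqref{eq:gain}, for every optimizer with finite expected utility. Their sufficient condition followed from a summation by parts. We have not addressed the existence of an optimizer, nor horizons with a continuous distribution, for which the chord slopes would have to be controlled at infinitely many dates at once.

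\section{Appendix}

The following fact is classical, and we include its proof for completeness.

\begin{lemma}\label{lem:countable}
The set $K$ is countable.
\end{lemma}

\begin{proof}
Let $z\in K\setminus\{0\}$, and choose a rational $a$ strictly between $U'_-(z)$ and $U'_+(z)$. The one-sided derivatives of $w\mapsto U(w)-aw$ at $z$ have strictly opposite signs. Hence $z$ is the unique minimizer or the unique maximizer of this function on some interval with rational endpoints. There are only countably many choices of $a$ and of the interval.
\end{proof}

\end{document}
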